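\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,booktabs,enumitem,float,algorithm,algpseudocode}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\FTL}{\mathrm{FTL}}
\newcommand{\cost}{\mathcal C}
\newcommand{\val}{\mathcal V}

\title{Exact Constants and Uniform Small-Loss Rates for\\
Online Linear Optimisation on $\ell_p$ Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online linear optimisation on the unit $\ell_p$ ball of $\R^d$,
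with losses in the dual unit ball. Let $\Delta_T$ be the best fixed action's
total loss in excess of the per-round minima. For fixed $p\ge2$, Mayo (2026)
found the optimal regret in terms of $\Delta_T$ up to a factor depending on
$p$. We find it up to absolute constants, jointly in $d$, $\Delta_T$ and all
$1<p<\infty$. For fixed $p>2$ we also find the exact constants. As
$\min\{\Delta_T,d\}\to\infty$, our learner has regret at most
\[
 (1+o(1))\min\bigl\{(c_p\Delta_T)^{1-1/p},\ d^{1/2-1/p}\sqrt{\Delta_T}\bigr\},
\]
where $c_p\in(1,2)$ is Pinelis's constant in the von Bahr--Esseen inequality.
Neither constant can be lowered, even with knowledge of the horizon and of
$\Delta_T$. Our learner knows neither, has closed-form actions, and on every
path has at most $1+\varepsilon$ times the regret of follow-the-leader.
\end{abstract}

\section{Introduction}

We consider online linear optimisation (OLO) with full information on
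$B_p^d=\{x\in\R^d:\|x\|_p\le1\}$. The loss vectors satisfy
$\|\theta_t\|_r\le1$, where $r=p/(p-1)$. A small-loss bound replaces the
horizon $T$ by the \emph{cancellation slack}
\[
 \Delta_T=\sum_{t=1}^T\|\theta_t\|_r-\Bigl\|\sum_{t=1}^T\theta_t\Bigr\|_r\in[0,T],
\]
which is what the best fixed action loses against the per-round minimisers.
For $p\ge2$, the main theorem of \citet{mayo} gives an anytime learner with
\begin{equation}\label{eq:mayo}
 \Reg_T\le C(p)\bigl[1+\min\{\Delta_T^{1/r},\,d^{1/2-1/p}\sqrt{\Delta_T}\}\bigr],
 \qquad C(p)=(2+o(1))\frac p{\log p},
\end{equation}
and with at most twice the regret of follow-the-leader (FTL). This $C(p)$ is
asymptotically the best coefficient that serves every dimension and slack at
once. For a given dimension and slack, however, \eqref{eq:mayo} may be loose
by the whole factor $C(p)$. Mayo leaves open the joint dependence on the
parameters, the constant on the square-root branch, and the coefficient in
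fixed dimension.

We show that the growth in $p$ belongs to neither branch of \eqref{eq:mayo}.
It comes from a third, additive term. For $p\ge2$ our learner satisfies
\begin{equation}\label{eq:intro}
 \Reg_T\le C\Bigl[1+\min\{\Delta_T^{1/r},\,d^{1/2-1/p}\sqrt{\Delta_T}\}
 +\min\Bigl\{d,\ e^p,\ \frac{p\Delta_T}{\log(e+p\Delta_T)}\Bigr\}\Bigr]
\end{equation}
with $C$ independent of $p$, and a lower bound matches this at every $p$, $d$
and slack. We prove a corresponding result for $1<p<2$. For fixed $p>2$, the
same learner attains the exact leading constants of both branches:
$c_p^{1/r}$ on the power branch and $1$ on the square-root branch. Since
$\Delta_T\le T$, this also gives the exact constants of the worst-case regret.
The factor two against FTL improves to $1+\varepsilon$.

\paragraph{Approach.}
We first suppose that a bound on the slack is known. We smooth each coordinate
of the dual norm and then the radius, which gives a potential with the optimal
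worst-case constant. Near the origin, the total norm of the losses is the slack
plus a lower-order term, so the worst-case analysis is enough there. Far from
the origin we split the coordinates. Movement of small coordinates is charged
to the slack with the sharp coefficient. Movement of large coordinates is
charged to the learner's own loss with a negligible coefficient. Exponential
weights then remove the knowledge of the slack. They cost roughly
$\sqrt{\Delta_T}$, which is of lower order when $p>2$ and the dimension is large.

\paragraph{Scope and outline.}
The exact constants concern fixed $p>2$, with slack and dimension both large
and of different orders. Elsewhere our bounds match up to absolute constants.
Section~\ref{sec:setting} states the results. Section~\ref{sec:smooth} treats
known slack, Section~\ref{sec:mix} gives the anytime learner, and
Section~\ref{sec:sharp} describes the lower bounds. The appendices contain the
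proofs.

\subsection{Related work}

Table~\ref{tab} lists the closest guarantees.

\begin{table}[ht]
\centering\small
\caption{Anytime regret on $B_p^d$ for linear losses of dual norm at most one.
The profiles $W_p$, $\Psi_p$ and $W_p^*$ are defined in
Section~\ref{sec:guarantees}, and $\omega$ is the maximal subexponential mean
width of $B_p^d$.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Source & Regret upper bound & Scope\\
\midrule
\citet{johnson} & $(2rT)^{1/r}$, then $\sqrt2\,d^{1/2-1/p}\sqrt T$ & $p>2$; worst case\\
\citet{privacy}; \citet{mayo} & $O(d+\sqrt{d\Delta_T})$ & symmetric bodies\\
\citet{mayo} & $O(p/\log p)\,[1+W_p(\Delta_T,d)]$ & $p\ge2$\\
\citet{sakaue} & $O(\omega+\sqrt{\omega\Delta_T})$ & $p\ge2$; also convex losses\\
\textbf{This work} & $O(\Psi_p(\Delta_T,d))$ & $1<p<\infty$\\
\textbf{This work} & $(1+o(1))\,W_p^*(\Delta_T,d)$ & fixed $p>2$\\
\bottomrule
\end{tabular}
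\end{table}

We take the protocol from \citet{mayo} and use one of that paper's estimates
for FTL, stated in \eqref{eq:mayo-ftl}. Our argument for the power branch
sharpens its scalar dilation bound. The subsequent result of \citet{sakaue} is
optimal for convex losses with bounded Euclidean gradients, which is a harder
problem. A vector of random signs shows that $\omega=\Omega(d^{1/r})$, so for
linear losses that bound exceeds the square-root branch by a factor
$\Omega(d^{1/(2p)})$. When $p\ge\log d$, the order of \eqref{eq:intro} is the
better of row~2 and Mayo's FTL bound. Smaller $p$ needs a new argument.

The worst-case orders are known; see \citet{sridharan}, \citet{levy} and
\citet{johnson}. The last paper has constants $(2r)^{1/r}$ and $\sqrt2$ in its
upper bounds, and $1$ and $1/\sqrt6$ in its lower bounds. We close both gaps
asymptotically. \citet{abrt} solved the Euclidean game with known horizon. In
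dimension one, an unknown horizon strictly increases the constant
\citep{harvey}, in contrast to our regimes. The constant $c_p$ is due to
\citet{pinelis}.

Regret bounds by smoothing the support function follow \citet{smoothing}, and
our potentials for $p<2$ are relatives of the $p$-norm algorithms
\citep{gentile}. The mixing step is Hedge \citep{freund} with doubling.
Following the leader while its observed regret is small is the idea behind
FlipFlop \citep{derooij} and SMART \citep{smart}.

\section{Protocol and main results}\label{sec:setting}

\subsection{Protocol and loss geometry}

Let $d\ge1$ and $1<p<\infty$. Put $r=p/(p-1)$, $\nu=r-1=1/(p-1)$ and
$h=\|\cdot\|_r$. In round $t$ the learner plays $x_t\in B_p^d$ and then sees
$\theta_t$. We work with the gains $g_t=-\theta_t$ and write
\[
 s_t=h(g_t),\qquad Y_t=\sum_{i\le t}g_i,\qquad H_t=\sum_{i\le t}s_i,\qquad
 \Delta_t=H_t-h(Y_t).
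\]
The regret to the best fixed action is
$\Reg_T=h(Y_T)-\sum_{t\le T}\ip{x_t}{g_t}$. The \emph{shifted loss} of an
action is $\ell_t(x)=s_t-\ip x{g_t}\in[0,2s_t]$, and
\[
 S_T:=\sum_{t\le T}\ell_t(x_t)=\Delta_T+\Reg_T .
\]
Let $f(y)=\nabla h(y)$ for $y\ne0$ and $f(0)=0$. FTL plays $f(Y_{t-1})$. Its
regret increment is $\tau_t=h(Y_t)-\ip{f(Y_{t-1})}{Y_t}$, and the slack
increment is $\delta_t=\Delta_t-\Delta_{t-1}$. They satisfy
\begin{equation}\label{eq:increments}
 \tau_t,\delta_t\ge0,\qquad \tau_t+\delta_t=\ell_t(f(Y_{t-1}))\le2s_t,\qquad
 \Reg_T^{\FTL}=\sum_{t\le T}\tau_t .
\end{equation}

\paragraph{Standing assumptions.}
We always have $s_t\le1$. Our learner is deterministic and is given only $p$,
$d$ and a fixed $\varepsilon\in(0,1]$. Its guarantees hold for every loss
sequence and every $T$.

\paragraph{Notation.}
We write $D_G(a,b)=G(a)-G(b)-\ip{\nabla G(b)}{a-b}$ and $u_+=\max\{u,0\}$.
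Logarithms without a base are natural. The letter $C$ denotes a constant that
depends only on $\varepsilon$ and may change between occurrences. The same
holds for constants in $O(\cdot)$. Constants in $\Theta(\cdot)$ are absolute.

\subsection{Regret guarantees}\label{sec:guarantees}

Put $\Lambda=\min\{r,\log(ed)\}$. For $n\ge0$ define
\begin{align*}
 p\ge2:&& W_p(n,d)&=\min\{n^{1/r},\,d^{1/2-1/p}\sqrt n\},&
 E_p(n,d)&=\min\Bigl\{d,\,e^p,\,\frac{pn}{\log(e+pn)}\Bigr\},\\
 p<2:&& W_p(n,d)&=\min\{n,\,\sqrt{\Lambda n}\},&
 E_p(n,d)&=\min\{\Lambda,\,\sqrt{rn}\},
\end{align*}
and let $\Psi_p=1+W_p+E_p$. All three are nondecreasing in $n$. For $p\ge2$ put
\[
 c_p=\max_{0\le q\le1}\bigl\{(1-q)^r-q^r+rq^{r-1}\bigr\},\qquad
 W_p^*(n,d)=\min\{(c_pn)^{1/r},\,d^{1/2-1/p}\sqrt n\}.
\]
The constant $c_p$ increases strictly from $c_2=1$ to the limit $2$, and
$c_3=(1+1/\sqrt2)^{1/2}$ \citep[Proposition~1.8]{pinelis}.

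\begin{theorem}[Small-loss regret]\label{thm:main}
Algorithm~\ref{alg} has the following guarantees.
\begin{enumerate}[label=(\alph*),nosep]
\item For all $1<p<\infty$ and all $d$, $\Reg_T\le C\,\Psi_p(\Delta_T,d)$.
\item For fixed $p>2$ and every $n\ge\Delta_T$, in particular for $n=\Delta_T$,
\[
 \Reg_T\le(1+o(1))\,W_p^*(n,d)\qquad\text{as }\min\{n,d\}\to\infty,
\]
uniformly over horizons and loss sequences.
\item For all $1<p<\infty$ and all $d$, $\Reg_T\le(1+\varepsilon)\Reg_T^{\FTL}$.
\end{enumerate}
\end{theorem}

The algorithm also satisfies \eqref{eq:mayo}, with a sharper error term
(Corollary~\ref{cor}).

\subsection{Minimax regret}

Fix $T\ge1$, $\bar H\ge1$ and $\bar\Delta\ge0$. An admissible adversary picks
$\theta_t$ from the past and its own randomness, and ensures $s_t\le1$,
$H_T\le\bar H$ and $\Delta_T\le\bar\Delta$ on every path. Let $\val$ be the
minimax expected regret against such adversaries. The learner may randomise and
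may know all the parameters.

\begin{theorem}[Minimax regret]\label{thm:minimax}
Let $N=\min\{\bar H,T\}$ and $n=\min\{N,\bar\Delta\}$.
\begin{enumerate}[label=(\alph*),nosep]
\item For all $1<p<\infty$ and all $d$,
$\val=\Theta\bigl(\min\{N,\Psi_p(n,d)\}\bigr)$.
\item Fix $p>2$ and let $n,d\to\infty$. Then
\[
 \val\sim(c_pn)^{1/r}\ \text{ if }n/d\to0,\qquad
 \val\sim d^{1/2-1/p}\sqrt n\ \text{ if }n/d\to\infty .
\]
\end{enumerate}
The lower bounds use oblivious adversaries.
\end{theorem}

The choice $\bar H=\bar\Delta=T$ gives the ordinary worst-case game.

\section{Smoothing for a known slack budget}\label{sec:smooth}

This section builds one learner for each budget $B\ge\Delta_T$.
Appendix~\ref{app:geometry} proves its results.

\subsection{Potentials and their cost}

A \emph{potential} is a differentiable convex function $\Phi\ge h$ on $\R^d$
whose gradients lie in $B_p^d$. Its learner plays $\nabla\Phi(Y_{t-1})$, and
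its \emph{cost} is
\[
 \cost_T(\Phi)=\Phi(0)+\sum_{t\le T}D_\Phi(Y_t,Y_{t-1}).
\]
The cost bounds the growth of that learner's regret after any round
$j\in\{0,\dots,T\}$:
\begin{equation}\label{eq:suffix}
 h(Y_T)-h(Y_j)-\sum_{t=j+1}^T\ip{\nabla\Phi(Y_{t-1})}{g_t}\le\cost_T(\Phi).
\end{equation}
Indeed, the left side equals
$\sum_{t>j}D_\Phi(Y_t,Y_{t-1})+(\Phi-h)(Y_j)-(\Phi-h)(Y_T)$. Moreover
$0\le\Phi-h\le\Phi(0)$, because $\Phi$ is $1$-Lipschitz for $h$.

\subsection{Power and quadratic potentials}

Let $p\ge2$ and $\varphi(u)=|u|^r/r$. Put $\varphi_0=\varphi$, and for $a>0$
put
\[
 \varphi_a(u)=
 \begin{cases}\frac12a^{r-2}u^2+\bigl(\frac1r-\frac12\bigr)a^r,&|u|\le a,\\
 \varphi(u),&|u|>a.\end{cases}
\]
Write $P_a(y)=\sum_i\varphi_a(y_i)$ and $h_a=(rP_a)^{1/r}$. For $R>0$ define
\begin{equation}\label{eq:family}
 \Phi_{R,a}(y)=\min_{\rho\ge R}\Bigl\{\frac{P_a(y)}{\rho^\nu}+\frac\rho p\Bigr\},
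 \qquad\text{so that}\qquad
 \nabla\Phi_{R,a}(y)=\frac{\nabla P_a(y)}{\max\{R,h_a(y)\}^\nu}.
\end{equation}
These functions are potentials (Lemma~\ref{lem:basic}).

\begin{proposition}[Power potential]\label{prop:power}
Let $p\ge2$, $B\ge4^p$ and $R=(c_pB)^{1/r}$. If $\Delta_T\le B$, then
\[
 \cost_T(\Phi_{R,0})\le\bigl(1+12B^{-1/p}\bigr)(c_pB)^{1/r}.
\]
\end{proposition}

\begin{proposition}[Quadratic potential]\label{prop:quad}
Let $p\ge2$, $B\ge d^{1/r}$, $R=d^{1/2-1/p}\sqrt B$ and $a=Rd^{-1/r}$. If
$\Delta_T\le B$, then
\[
 \cost_T(\Phi_{R,a})\le\bigl(1+50(d^{1/r}/B)^{1/4}\bigr)d^{1/2-1/p}\sqrt B .
\]
\end{proposition}

Both proofs use the same observation to avoid constants that depend on $p$.
Charging a divergence to the slack rather than to the loss norm loses a factor
$r=1+\nu$. Moving from radius $R$ to radius $eR$ gains a factor $e^\nu\ge r$.

\subsection{Potentials for \texorpdfstring{$p<2$}{p<2}}

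When $r>2$, the curvature of $h$ in a direction is controlled by FTL's shifted
loss in that direction. It is then enough to keep the argument of $h$ away from
the origin.

\begin{proposition}[Translated potential]\label{prop:small}
Let $1<p<2$, $B\ge\Lambda$ and $\beta=\sqrt{B/\Lambda}$. Then
\[
 \Phi(y)=\begin{cases}
 \bigl(h(y)^r+(\nu\beta)^r\bigr)^{1/r},& r\le\log(ed),\\[2pt]
 h\Bigl(\bigl(\nu\beta+\sqrt{\beta^2+y_i^2}\,\bigr)_{i\le d}\Bigr)-\nu\beta,& r>\log(ed),
 \end{cases}
\]
is a potential. If $\Delta_T\le B$, then $\cost_T(\Phi)\le14\sqrt{\Lambda B}$.
\end{proposition}

\subsection{FTL at small slack}

Below the ranges of these propositions we rely on FTL.

\begin{proposition}[FTL regret]\label{prop:ftl}
With $\Delta=\Delta_T$, the regret $\Reg_T^{\FTL}$ is at most
\begin{enumerate}[label=(\alph*),nosep]
\item $O\bigl(1+\Delta+p\Delta/\log(e+p\Delta)\bigr)$ if $p\ge2$;
\item $\bigl(2+2p/\log(p/2)\bigr)(1+\Delta)$ if $p\ge3$;
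\item $4+2\Delta+3\sqrt{r\Delta}$ if $p<2$.
\end{enumerate}
\end{proposition}

Part~(a) also follows by tuning the radius in \citet[Proposition~7]{mayo}.

\section{Mixing by the shifted loss}\label{sec:mix}

\subsection{Experts and algorithm}

Let $B_0=\min\{4^p,d^{1/r}\}$ if $p\ge2$, and $B_0=\Lambda$ if $p<2$. For
$B\ge B_0$, let $U(B)$ be the smallest of the applicable bounds in
Propositions~\ref{prop:power}--\ref{prop:small}, and let $\Phi^B$ be the
corresponding potential. The formulas show that
\begin{equation}\label{eq:U}
 B_0\ge1,\qquad \sqrt B\le U(B)\le51B,\qquad U(B)/B\text{ is nonincreasing}.
\end{equation}

\emph{Epoch} $k\ge0$ consists of the rounds with $4^k\le1+S_{t-1}<4^{k+1}$.
One of its experts is FTL, with initial weight $1$. The others are the pairs
$(m,b)$ with
\[
 m\in\{1,\dots,k+1\},\qquad b\in\tfrac1m\mathbb Z,\qquad
 \log_4B_0\le b\le2(k+1).
\]
Expert $(m,b)$ has initial weight $m^{-3}2^{-|b-k|}$ and proposes
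$\nabla\Phi^B(Y_{t-1})$ with $B=4^b$. Thus $m$ is the resolution of the grid
of budgets. Only the weights are reset between epochs: every expert uses the
whole sum $Y_{t-1}$. This is why doubling leaves the leading constant intact.

\begin{algorithm}[H]
\caption{Exponential weights over budgets, gated by FTL's regret}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $p$, $d$ and $\varepsilon\in(0,1]$.
\For{$t=1,2,\dots$}
 \State Set $k=\lfloor\log_4(1+S_{t-1})\rfloor$. If round $t$ opens epoch $k$, initialise its experts and weights.
 \If{$\varepsilon\Reg_{t-1}^{\FTL}\le2^{k+4}$}
  \State Play $f(Y_{t-1})$ and observe $\theta_t$. \Comment{leader round}
 \Else
  \State Play the weighted mean of the proposals and observe $\theta_t$. \Comment{mixing round}
  \State Multiply the weight of each expert, with proposal $x$, by $\exp(-2^{-k}\ell_t(x))$.
 \EndIf
 \State Update $Y_t$, $S_t$ and $\Reg_t^{\FTL}$.
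\EndFor
\end{algorithmic}
\end{algorithm}

Round $t$ needs $O(d\log^3(t+1))$ arithmetic operations and evaluations of
elementary functions.

\subsection{Regret of the mixture}

\begin{lemma}[Comparison with FTL]\label{lem:compare}
Algorithm~\ref{alg} satisfies
\[
 \Reg_T\le\Reg_T^{\FTL}+\min\bigl\{\varepsilon\Reg_T^{\FTL},\,16\sqrt{1+S_T}\bigr\}.
\]
\end{lemma}

\begin{proposition}[Comparison with a known budget]\label{prop:mix}
For every $n\ge\max\{\Delta_T,B_0\}$ and every integer
$1\le m\le\max\{1,\log_{16}n\}$, Algorithm~\ref{alg} satisfies
\[
 \Reg_T\le4^{1/m}U(n)+C\sqrt n\,\log(em).
\]
\end{proposition}

Mixing in epoch $k$ costs $O(2^k)$ against FTL, and the gate allows it only
after FTL's regret is much larger than this. Conversely, at the last leader
round the regret is still $O(2^k)$. From then on, \eqref{eq:suffix} compares
the learner with a potential. Appendix~\ref{app:mix} proves both statements and
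deduces Theorem~\ref{thm:main}.

\section{Sharp dependence on \texorpdfstring{$p$ and $d$}{p and d}}\label{sec:sharp}

All our lower bounds use martingale gains, against which every learner has
expected regret $\E h(Y_T)$. Each term has its own construction.

For $E_p$, a few unit vectors with random signs have a sum of almost full norm.
They therefore create regret while using very little slack. For the square-root
branch, we run a random walk on each coordinate and stop all the walks at the
same absolute value. For the power branch, independent signs give only the
constant $1$. We instead run many copies of a skewed scalar martingale and pack
their increments into loss vectors of almost unit norm.
Appendix~\ref{app:lower} gives the details, and also proves the following
consequence.

\begin{corollary}[The coefficient of $1+W_p$]\label{cor}
Let $p\ge2$. Say that a learner has coefficient $A$ in dimension $d$ if
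$\E\Reg_T\le A[1+W_p(\Delta_T,d)]$ for every $T$ and every fixed loss sequence.
\begin{enumerate}[label=(\alph*),nosep]
\item The optimal coefficient in dimension $d$ is $\Theta(\min\{d,p/\log p\})$.
\item As $p\to\infty$, Algorithm~\ref{alg} has coefficient
$[2+O(1/\log p)]\,p/\log p$ in all dimensions.
\end{enumerate}
\end{corollary}

Part~(b) meets the lower bound $[2-O(1/\log p)]\,p/\log p$ of
\citet[Theorem~10]{mayo} to the order of its error term. The upper bound proved
there has relative error of order at least $\log\log p/\log p$.

\section{Discussion}

One learner attains the optimal small-loss order on all balls with
$1<p<\infty$, the exact constants on both branches for $p>2$, and a factor
$1+\varepsilon$ against FTL. On both branches, ignorance of the horizon and the
slack is free to leading order. Moreover, a slack budget $n$ over arbitrarily
many rounds is asymptotically no harder than $n$ rounds.

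We have not found the exact constant when the slack is comparable to $d$, when
$d$ is fixed, when $p\le2$, or when $E_p$ dominates. In those cases our bounds
match only up to absolute constants, which we have not optimised. Our learner
is a mixture, so Mayo's question about a direct tuning rule for a single
regularised leader also remains open.

\appendix
\counterwithin{theorem}{section}
\counterwithin{equation}{section}

\section{Geometry and stability}\label{app:geometry}

In the first three subsections $p\ge2$, so $1<r\le2$ and $\nu\le2/p\le1$.

\subsection{The two-parameter family}

\begin{lemma}[Basic properties]\label{lem:basic}
For $R>0$ and $a\ge0$, the function $\Phi=\Phi_{R,a}$ is a potential with the
gradient in \eqref{eq:family}. It equals $h_a$ where $h_a\ge R$, and
\begin{equation}\label{eq:crude}
 D_\Phi(y+g,y)\le R^{-\nu}D_{P_a}(y+g,y)\qquad\text{for all }y,g.
\end{equation}
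\end{lemma}

\begin{proof}
The function $\varphi_a$ is continuously differentiable and convex, with
$|\varphi_a'|\le|\varphi'|$. It agrees with $\varphi$ outside $(-a,a)$, so
$\varphi_a\ge\varphi$ and $h_a\ge h$.

For $a>0$, the restriction of $(r\varphi_a)^{1/r}$ to $[-a,a]$ has the form
$(\sqrt{A+A'u^2})^{2/r}$ with $A,A'\ge0$. This is convex since $2/r\ge1$, and it
joins $|u|$ differentiably at $\pm a$. Hence $(r\varphi_a)^{1/r}$ is convex and
nonnegative, and so $h_a$ is convex.

Since $p\nu=r$, the minimiser in \eqref{eq:family} is
$\rho(y)=\max\{R,h_a(y)\}$. Thus $\Phi=h_a^r/(rR^\nu)+R/p$ where $h_a\le R$,
and $\Phi=h_a$ elsewhere. As a function of $h_a$, this is convex,
nondecreasing and at least $h_a$. As a function of $P_a$, it is continuously
differentiable with derivative $\rho^{-\nu}$. This gives the gradient, which
lies in $B_p^d$ because $\|\nabla P_a(y)\|_p\le h(y)^\nu\le\rho(y)^\nu$.
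Finally, bounding $\Phi(y+g)$ by the choice $\rho=\rho(y)$ gives
$D_\Phi(y+g,y)\le\rho(y)^{-\nu}D_{P_a}(y+g,y)$.
\end{proof}

\subsection{Power stability}

The next lemma sharpens \citet[Lemma~A.3]{mayo}, where the constant is
$2^{2-r}$, and follows the same outline.

\begin{lemma}[Scalar bounds]\label{lem:scalar}
For $y,g\in\R$ and $0<\sigma\le1$,
\[
 D_\varphi(y+g,y)\le\frac{c_p}r|g|^r,\qquad
 D_\varphi(y+\sigma g,y)\le c_p\sigma^rD_\varphi(y+g,y).
\]
\end{lemma}

\begin{proof}
The cases $r=2$ and $g=0$ are immediate. Otherwise put
\[
 I(q)=D_\varphi(1-q,-q)=\nu\int_0^1(1-u)|u-q|^{\nu-1}\,du .
\]
The integral shows that $I$ increases on $(-\infty,0]$ and decreases on
$[1,\infty)$. On $[0,1]$ we have $rI(q)=(1-q)^r-q^r+rq^{r-1}$, which first
increases and then decreases \citep[Proposition~1.8(i)]{pinelis}. So $I$ is
unimodal on $\R$, with $I(0)=1/r$ and $\max I=c_p/r$.

With $q=-y/g$, homogeneity gives $D_\varphi(y+g,y)=|g|^rI(q)$ and
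$D_\varphi(y+\sigma g,y)=\sigma^r|g|^rI(q/\sigma)$. The first claim follows.
If $I(q)\ge1/r$, then $I(q/\sigma)\le c_p/r\le c_pI(q)$. If $I(q)<I(0)$, then
unimodality gives $I(q/\sigma)\le I(q)$, since $q$ lies between $0$ and
$q/\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
Let $\Phi=\Phi_{R,0}$ and $\lambda=c_pR^{-\nu}/r$. Then $R\ge1$,
$\Phi(0)=R/p$, $\lambda B=R/r$ and $\lambda\le2B^{-1/p}\le1/2$. Let $j\le T$ be
the last round with $h(Y_{j-1})<eR$.

\emph{Rounds up to $j$.} By \eqref{eq:crude} and Lemma~\ref{lem:scalar}, the
divergence in round $t$ is at most $\lambda s_t^r\le\lambda s_t$. These rounds
contribute at most
\[
 \lambda H_j=\lambda(\Delta_j+h(Y_j))\le\lambda(\Delta_j+4R).
\]

\emph{Later rounds.} Let $t>j$ and $s_t>0$. Both $Y_{t-1}$ and $Y_t$ have norm
at least $R$, so the divergence is $\tau_t$. We normalise as in
\citet[Lemma~A.4]{mayo}. Put $\rho=h(Y_{t-1})$, $u=Y_{t-1}/\rho$, $w=g_t/s_t$
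and $\sigma=s_t/(\rho+s_t)\le1/(eR)$. For every $z$,
\[
 D_{P_0}(z,u)-D_h(z,u)=\frac{h(z)^r-1}r-(h(z)-1)\ge0,
\]
with equality when $h(z)=1$. Therefore
\begin{align*}
 \tau_t&=(\rho+s_t)D_h(u+\sigma(w-u),u)\\
 &\le(\rho+s_t)c_p\sigma^rD_{P_0}(w,u)\tag{Lemma~\ref{lem:scalar}}\\
 &=c_p\sigma^\nu s_t\bigl(1-\ip{f(u)}w\bigr)\\
 &\le\lambda(\tau_t+\delta_t).\tag{$e^\nu\ge r$ and \eqref{eq:increments}}
\end{align*}
Hence $\tau_t\le\lambda\delta_t/(1-\lambda)\le(1+2\lambda)\lambda\delta_t$.

\emph{Total.} We obtain
$\cost_T(\Phi)\le R/p+4\lambda R+(1+2\lambda)R/r\le(1+6\lambda)R$.
\end{proof}

\subsection{Quadratic stability}

Let $\Phi=\Phi_{R,a}$ with $R=ad^{1/r}$, and put
\[
 L=R^{-\nu}a^{\nu-1}=d^{1-2/p}/R\ge1/R .
\]
Since $P_a(0)=(1/r-1/2)R^r$, we have $h_a(0)\le R$ and $\Phi(0)=R/2$. Since
$\varphi_a''\le a^{\nu-1}$ and $\|g\|_2\le h(g)$, \eqref{eq:crude} gives
\begin{equation}\label{eq:near}
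 D_\Phi(y+g,y)\le\tfrac L2h(g)\qquad\text{whenever }h(g)\le1 .
\end{equation}
The following lemma improves this far from the origin. We write $g_J$ for $g$
with its coordinates outside $J$ set to zero.

\begin{lemma}[Small and large coordinates]\label{lem:split}
Let $M\ge e$, $h(y)\ge MR+1$ and $J=\{i:|y_i|\ge Ma+1\}$. If $s=h(g)\le1$, then
\begin{equation}\label{eq:split}
 D_\Phi(y+g,y)\le\frac L2\Bigl[\Bigl(1+\frac{10}M\Bigr)\bigl(s-h(g_J)\bigr)
 +\frac8M\bigl(s-\ip{\nabla\Phi(y)}g\bigr)\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Assume $s>0$ and put $w=g/s$. Let $z=y+\sigma g$ with $0\le\sigma\le1$, and put
$\rho=h_a(z)$ and $x=\nabla\Phi(z)$. Then $\rho\ge MR$, and $|z_i|\ge Ma$ for
$i\in J$. Along the segment $\Phi=h_a$. The map $\sigma\mapsto\Phi(z)$ is
continuously differentiable and piecewise $C^2$, with second derivative $s^2Q$,
where
\[
 Q=\rho^{-\nu}\sum_i\varphi_a''(z_i)w_i^2-\frac\nu\rho\ip xw^2 .
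\]
For $i\in J$ let $v_i=z_i/\rho\in[-1,1]$. Then $x_i=\varphi'(v_i)$ and
$|x_i|^p=|v_i|^r$. Define
\begin{gather*}
 \omega=\frac1r\sum_{i\notin J}|w_i|^r,\qquad
 \mu=1-\sum_{i\in J}|x_i|^p,\qquad
 \chi=\sum_{i\notin J}x_iw_i,\\
 X=\sum_{i\in J}D_\varphi(w_i,v_i),\qquad \zeta=1-\ip xw .
\end{gather*}

\emph{The shifted loss.} We have $\sum_{i\notin J}|x_i|^p\le\mu$. Young's
inequality, applied to $x_iw_i$ and then to $(2^{-1/p}x_i)(2^{1/p}w_i)$, gives
\begin{equation}\label{eq:young}
 |\chi|\le\frac\mu p+\omega,\qquad |\chi|\le\frac\mu{2p}+2\omega .
\end{equation}
Summing $D_\varphi(w_i,v_i)=|w_i|^r/r+|x_i|^p/p-x_iw_i$ over $J$ gives
$X=\zeta-\omega-\mu/p+\chi$. By the second bound in \eqref{eq:young},
\begin{equation}\label{eq:pay}
 X+\frac\mu{2p}\le\zeta+\omega .
\end{equation}

\emph{The curvature.} For $i\in J$,
\[
 \rho^{-\nu}\varphi_a''(z_i)w_i^2=\frac\nu\rho|v_i|^{\nu-1}w_i^2
 =\frac\nu\rho\bigl[|v_i|^{\nu-1}(w_i-v_i)^2+2x_iw_i-|x_i|^p\bigr].
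\]
Together with $-\ip xw^2\le1-2\ip xw$, this yields
\[
 Q\le\rho^{-\nu}a^{\nu-1}\sum_{i\notin J}w_i^2
 +\nu\sum_{i\in J}\rho^{-\nu}|z_i|^{\nu-1}(w_i-v_i)^2
 +\frac\nu\rho(\mu-2\chi).
\]
We bound the three terms in turn.
\begin{itemize}[nosep]
\item Since $w_i^2\le|w_i|^r$ and $M^\nu\ge e^\nu\ge r$, the first is at most
$LM^{-\nu}r\omega\le L\omega$.
\item For $i\in J$ we have $\rho^{-\nu}|z_i|^{\nu-1}\le L/M$. Also
$\nu(w_i-v_i)^2\le2D_\varphi(w_i,v_i)$, because $\varphi''\ge\nu$ on
$[-1,1]\setminus\{0\}$. So the second is at most $2LX/M$.
\item By \eqref{eq:young},
$\nu(\mu-2\chi)\le\nu(2\mu+2\omega)\le4\mu/p+2\omega$. Since $1/\rho\le L/M$,
the third is at most $(L/M)(4\mu/p+2\omega)$.
\end{itemize}
By \eqref{eq:pay}, $2X+4\mu/p\le8(\zeta+\omega)$. Hence
\[
 Q\le L\bigl[(1+10/M)\,\omega+(8/M)\,\zeta\bigr].
\]

\emph{Integration.} We have $D_\Phi(y+g,y)=s^2\int_0^1(1-\sigma)Q\,d\sigma$.
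The number $\omega$ does not depend on $\sigma$, and $\zeta\ge0$ is
nonincreasing in $\sigma$ by convexity. Bernoulli's inequality gives
$h(w_J)=(1-r\omega)^{1/r}\le1-\omega$, so $s\omega\le s-h(g_J)$. With
$s^2\le s$, this proves \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
Put $\gamma=(d^{1/r}/B)^{1/4}\le1$, $M=8/\gamma$ and $\cost=\cost_T(\Phi)$.
Then $LB=R$ and $L=(d^{1-2/p}/B)^{1/2}\le\gamma^2$.

Call round $t$ \emph{near} if $h(Y_{t-1})<MR+1$, and in that case let
$J_t=\emptyset$. Otherwise let $J_t=\{i:|Y_{t-1,i}|\ge Ma+1\}$. By
\eqref{eq:near} and Lemma~\ref{lem:split}, inequality \eqref{eq:split} holds in
every round with $J=J_t$. Write $\tilde g_t=(g_t)_{J_t}$.

\emph{The first sum.} Let $j\le T$ be the last near round; round one is near.
Then $h(Y_j)\le MR+2$. For a coordinate $i$, let $t_i\ge j$ be the last round
up to $T$ with $i\notin J_{t_i}$. Either $t_i=j$ or $|Y_{t_i,i}|\le Ma+2$. In
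both cases
\[
 |Y_{T,i}|\le|Y_{j,i}|+(Ma+2)+\sum_{t\le T}|\tilde g_{t,i}| .
\]
Taking $\ell_r$ norms and using $ad^{1/r}=R$ gives
$h(Y_T)\le2MR+4d^{1/r}+\sum_th(\tilde g_t)$. Hence
\[
 \sum_{t\le T}\bigl(s_t-h(\tilde g_t)\bigr)\le\Delta_T+2MR+4d^{1/r}
 \le B(1+2ML+4\gamma^4)\le(1+20\gamma)B .
\]

\emph{The second sum.} By \eqref{eq:suffix} from round zero,
$\sum_t\bigl(s_t-\ip{\nabla\Phi(Y_{t-1})}{g_t}\bigr)\le B+\cost$.

\emph{Total.} Summing \eqref{eq:split} and using $LB=R$ and $L\le1$,
\[
 \cost\le\frac R2+\frac R2\Bigl(1+\frac{5\gamma}4\Bigr)(1+20\gamma)
 +\frac\gamma2(R+\cost)\le(1+24\gamma)R+\frac\gamma2\cost .
\]
Thus $\cost\le(1+\gamma)(1+24\gamma)R\le(1+50\gamma)R$.
\end{proof}

\subsection{Stability for \texorpdfstring{$p<2$}{p<2}}

Now $r>2$, and $h$ is $C^2$ away from zero. Let $y\ne0$, $u=y/h(y)$ and
$h(w)\le1$. H\"older's inequality gives $\sum_i|u_i|^{r-2}w_i^2\le1$, so
\begin{equation}\label{eq:hess}
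 w^\top\nabla^2h(y)w
 =\frac\nu{h(y)}\Bigl[\sum_i|u_i|^{r-2}w_i^2-\ip{f(y)}w^2\Bigr]
 \le\frac{2\nu}{h(y)}\bigl(1-\ip{f(y)}w\bigr).
\end{equation}
Bounds of this form integrate directly. Let $g=sw$ with $h(w)=1$ and
$0\le s\le1$. Suppose that a convex $C^2$ function $G$ satisfies
$w^\top\nabla^2G\,w\le\kappa(1-\ip{\nabla G}w)$ on the segment from $y$ to
$y+g$. Taylor's formula and $(1-\sigma)s^2\le s$ then give
\begin{equation}\label{eq:integrate}
 D_G(y+g,y)\le\kappa\int_0^1\bigl(s-\ip{\nabla G(y+\sigma g)}g\bigr)d\sigma
 =\kappa\bigl[s+G(y)-G(y+g)\bigr].
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
We show that $\Phi$ is a potential with $\Phi(0)\le2\Lambda\beta$, and that
\eqref{eq:integrate} applies with $\kappa=4/\beta$. Summing over rounds then
gives
\[
 \cost_T(\Phi)\le\Phi(0)+\frac4\beta\bigl(\Delta_T+\Phi(0)\bigr)
 \le6\sqrt{\Lambda B}+8\Lambda\le14\sqrt{\Lambda B}.
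\]

\emph{The case $r\le\log(ed)$.} Here $\Phi(y)$ is the $\ell_r$ norm of
$(y,\nu\beta)\in\R^{d+1}$. It is a potential, and
$\Phi(0)=\nu\beta\le\Lambda\beta$. Inequality \eqref{eq:hess} in the direction
$(w,0)$ gives $\kappa=2/\beta$.

\emph{The case $r>\log(ed)$.} Put $\psi(u)=\sqrt{\beta^2+u^2}$,
$z_i=\nu\beta+\psi(y_i)$ and $\xi=f(z)\ge0$. The function $\Phi$ is convex
because $h$ is monotone on the positive orthant. Its gradient $x$ has
coordinates $\xi_i\psi'(y_i)$, so it lies in $B_p^d$. Choose $v\ge0$ with
$\|v\|_p=1$ and $\sum_iv_i|y_i|=h(y)$. Since $\|v\|_1\ge1$, we have
$h(z)\ge\ip vz\ge\nu\beta+h(y)$, and so $\Phi\ge h$. Since $\log d\le r$,
\[
 \Phi(0)=\beta+r\beta(d^{1/r}-1)\le\beta(1+2\log d)\le2\Lambda\beta .
\]
For $h(w)=1$ let $\tilde w_i=\psi'(y_i)w_i$. Then
\[
 w^\top\nabla^2\Phi(y)w=\tilde w^\top\nabla^2h(z)\tilde w+\sum_i\xi_i\psi''(y_i)w_i^2 .
\]
By \eqref{eq:hess}, the first term is at most $\frac2\beta(1-\ip xw)$. Since
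$\psi''=(1-\psi'^2)/\psi\le\frac2\beta(1-|\psi'|)$, the second is at most
$\frac2\beta\sum_i\xi_i(1-|\psi'(y_i)|)|w_i|\le\frac2\beta(1-\ip xw)$.
\end{proof}

\subsection{FTL stability}

\begin{proof}[Proof of Proposition~\ref{prop:ftl}]
\emph{A general bound.} Let $b:[0,\infty)\to(0,\infty]$ be nonincreasing.
Suppose that $\tau_t\le b(h(Y_{t-1}))\delta_t$ whenever the coefficient is
finite. For $\lambda>0$ put $q(\rho)=(1-\lambda/b(\rho))_+$. Splitting
$\tau_t=(1-q)\tau_t+q\tau_t$ and using \eqref{eq:increments},
\[
 \tau_t\le\lambda\delta_t+2s_t\,q(h(Y_{t-1}))
 \le\lambda\delta_t+2s_t\,q\bigl((H_{t-1}-\Delta)_+\bigr).
\]
As in \citet[Lemma~B.3]{mayo}, we view $\sum_ts_t\,q((H_{t-1}-\Delta)_+)$ as a
left Riemann sum. Its mesh is at most one, and the integrand is nonincreasing
with values in $[0,1]$. It therefore exceeds the integral by at most one, so
\begin{equation}\label{eq:ftl-general}
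 \Reg_T^{\FTL}\le2+(\lambda+2)\Delta+2\int_0^\infty q(\rho)\,d\rho .
\end{equation}

\emph{Parts (a) and (b).} For $p\ge2$, \citet[Lemma~6]{mayo} states that
\begin{equation}\label{eq:mayo-ftl}
 \tau_t\le\frac{\delta_t}{(1+h(Y_{t-1})/s_t)^\alpha-1},\qquad\alpha=\frac1{2p-2},
\end{equation}
whenever $h(Y_{t-1})$ and $s_t$ are positive. So we may take
$b(\rho)=1/((1+\rho)^\alpha-1)$. For $A>1$ choose
$\lambda=1/(A^\alpha-1)\le2p/\log A$. Then
$q(\rho)=\lambda(A^\alpha-(1+\rho)^\alpha)_+$, and
\[
 \int_0^\infty q\le\min\Bigl\{A,\ \lambda\int_0^A(A^\alpha-u^\alpha)\,du\Bigr\}
 =\min\Bigl\{A,\ \frac{\lambda A^{1+\alpha}}{2p-1}\Bigr\}.
\]
Taking $A=\sqrt{e+p\Delta}$ proves (a), because
$\sqrt{e+u}=O(1+u/\log(e+u))$. For $p\ge3$ take $A=p/2$. Then
$A^\alpha\le e^{\alpha(A-1)}\le e^{1/4}$, so
$2\int q\le\frac35e^{1/4}\lambda\le\lambda$. This proves (b).

\emph{Part (c).} By \eqref{eq:hess} and \eqref{eq:integrate}, we may take
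$b(\rho)=2\nu/(\rho-1)_+$. Then $\int q=1+\nu/\lambda$. The infimum of
\eqref{eq:ftl-general} over $\lambda$ is $4+2\Delta+2\sqrt{2\nu\Delta}$.
\end{proof}

\section{Mixing and the upper bounds}\label{app:mix}

\subsection{One epoch}

Since $1-2^{-1/m}\ge1/(2m)$, the initial weights in an epoch sum to at most
\[
 1+\sum_{m\ge1}m^{-3}\cdot\frac2{1-2^{-1/m}}\le1+4\sum_{m\ge1}m^{-2}<8 .
\]
FTL's regret is nondecreasing, so within an epoch all leader rounds precede all
mixing rounds.

Consider the mixing rounds of epoch $k$ up to time $T$, and put $\eta=2^{-k}$.
Let $\hat\ell$ be the learner's total shifted loss on them. The definition of
an epoch gives $\hat\ell\le3\cdot4^k+2\le5\cdot4^k$. Let $\ell^\circ$ be the
total on the same rounds for an expert of initial weight $\pi$. For
$u\in[0,2]$ we have $e^{-\eta u}\le1-(\eta-\eta^2)u$. Since each $\ell_t$ is
affine, comparing the expert's final weight with the total weight gives
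$\pi e^{-\eta\ell^\circ}\le8e^{-(\eta-\eta^2)\hat\ell}$. Hence
\begin{equation}\label{eq:hedge}
 \hat\ell-\ell^\circ\le2^k\bigl(5+\log(8/\pi)\bigr)\le2^k\bigl(8+\log(1/\pi)\bigr).
\end{equation}

\subsection{The two comparisons}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Without mixing rounds, the learner is FTL. Otherwise let $k$ be the epoch of the
last mixing round up to $T$. Summing \eqref{eq:hedge} with $\pi=1$ gives
$\Reg_T-\Reg_T^{\FTL}\le2^{k+4}$. The gate gives
$2^{k+4}<\varepsilon\Reg_T^{\FTL}$, and the definition of an epoch gives
$2^k\le\sqrt{1+S_T}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Let $b=\lceil m\log_4n\rceil/m$ and $B=4^b\in[n,4^{1/m}n]$. Let $K$ be the
epoch of round $T$. Call epoch $k$ \emph{early} if $k+1<b/2$. Since
$m\le\max\{1,b/2\}$, the pair $(m,b)$ is an expert in every epoch that is not
early. Let $j\le T$ be the last round that is a leader round or lies in an
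early epoch. It exists because round one is a leader round.

\emph{Rounds up to $j$.} If $j$ is a leader round, Lemma~\ref{lem:compare} and
the gate give
\[
 \Reg_j\le2\Reg_j^{\FTL}\le2(2^{K+4}/\varepsilon+2).
\]
If $j$ lies in an early epoch, then $\Reg_j\le S_j\le2^b+1$.

\emph{Later rounds.} These are all mixing rounds. If $j<T$, then $j+1$ is the
first mixing round of its epoch. We apply \eqref{eq:hedge} to expert $(m,b)$ in
each of the remaining epochs, and then apply \eqref{eq:suffix}. This gives
\[
 \Reg_T-\Reg_j\le\cost_T(\Phi^B)+\sum_{k\le K}2^k\bigl(8+3\log m+|b-k|\bigr).
\]
Here $\cost_T(\Phi^B)\le U(B)$ and $|b-k|\le|b-K|+(K-k)$. Therefore
\begin{equation}\label{eq:mix}
 \Reg_T\le U(B)+C2^b+C2^K\bigl(\log(em)+|b-K|\bigr).
\end{equation}

\emph{The last epoch.} Use \eqref{eq:mix} with $m=1$, for which $b$ is
$b_1=\lceil\log_4n\rceil\ge0$. By \eqref{eq:U},
\[
 4^K\le1+\Delta_T+\Reg_T\le C4^{b_1}+C2^K(1+|b_1-K|).
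\]
If $i=K-b_1$ is positive, dividing by $4^K$ gives $1\le C4^{-i}+C2^{-i}(1+i)$,
so $i\le C$. Thus $K\le b+C$ for every admissible $m$. It follows that
$2^K(1+|b-K|)\le C2^b\le C\sqrt n$. Substitute this and
$U(B)\le4^{1/m}U(n)$ into \eqref{eq:mix}.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~(c) is contained in Lemma~\ref{lem:compare}. Write $\Delta=\Delta_T$ and
$W=W_p(\Delta,d)$. Proposition~\ref{prop:mix} with $m=1$ and \eqref{eq:U} give
\begin{equation}\label{eq:coarse}
 \Reg_T\le CU(n)\le Cn\qquad\text{for }n\ge\max\{\Delta,B_0\}.
\end{equation}

\emph{Part (a) for $p\ge2$.} If $\Delta\ge d$, then $U(\Delta)\le51W$ by
Proposition~\ref{prop:quad}. If $4^p\le\Delta<d$, then $U(\Delta)\le8W$ by
Proposition~\ref{prop:power}. In both cases \eqref{eq:coarse} suffices.

Suppose $\Delta<\min\{d,4^p\}$, so that $\Delta\le4\Delta^{1/r}=4W$. Put
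$u=p\Delta/\log(e+p\Delta)$. If $u>e^p$, then $\log(e+p\Delta)\ge p$ and hence
$u\le\Delta$. So $u\le\min\{u,e^p\}+\Delta$ in all cases. Part~(c) and
Proposition~\ref{prop:ftl}(a) now give
\[
 \Reg_T\le C\bigl(1+W+\min\{u,e^p\}\bigr).
\]
Also $\Reg_T\le Cd$, by \eqref{eq:coarse} with $n=d$. The smaller of these
bounds is at most $C\Psi_p(\Delta,d)$.

\emph{Part (a) for $p<2$.} If $\Delta\ge\Lambda$, then $U(\Delta)=14W$.
Otherwise $W=\Delta$. Part~(c) and Proposition~\ref{prop:ftl}(c) give
$\Reg_T\le C(1+W+\sqrt{r\Delta})$, and \eqref{eq:coarse} gives
$\Reg_T\le C\Lambda$. Again we take the smaller bound.

\emph{Part (b).} Let $n_0=\min\{n,d\}\to\infty$ and take
$m=\lfloor\log_{16}n_0\rfloor$ in Proposition~\ref{prop:mix}. Then
$4^{1/m}\to1$. Since $W_p^*(n,d)\ge n_0^{1/2-1/p}\sqrt n$ and $p>2$, the term
$C\sqrt n\log(em)$ is $o(W_p^*(n,d))$.

It remains to show that $U(n)\le(1+o(1))W_p^*(n,d)$. If the power branch attains
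the minimum in $W_p^*$, this is Proposition~\ref{prop:power}. Otherwise
$(d/n)^{1/2-1/p}\le2$, so $d/n$ is bounded and $d^{1/r}/n\to0$.
Proposition~\ref{prop:quad} then applies.
\end{proof}

\section{Minimax bounds and the coefficient}\label{app:lower}

Suppose that the gains are martingale differences, generated independently of
the learner. Then $\E\ip{x_t}{g_t}=0$, and so $\E\Reg_T=\E h(Y_T)$; this
principle is used in \citet{sridharan}. We pad every construction with zero
gains. A construction using at most $n$ rounds is admissible, since then
$\Delta_T\le H_T\le n$.

\subsection{Signs and stopped walks}

We use vectors $u_1,\dots,u_k$ with $h(u_j)=1$ and
$h(\sum_j\pm u_j)\ge\Gamma_k$ for all choices of signs.
\begin{itemize}
\item For $p\ge2$ and $k\le d$, take standard basis vectors. Then
$\Gamma_k=k^{1/r}$ and $k-\Gamma_k\le k(\log k)/p$.
\item For $p<2$ and $k\le\Lambda$, we have $2^{k-1}\le d$. Index $2^{k-1}$
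coordinates by the vectors $\sigma\in\{\pm1\}^k$ with $\sigma_1=1$. Let $u_j$
equal $2^{-(k-1)/r}\sigma_j$ at coordinate $\sigma$, and zero at the unused
coordinates. Every signed sum has a coordinate of modulus
$\Gamma_k=k2^{-(k-1)/r}$. Here $\Gamma_k\ge k/2$ and $k-\Gamma_k\le k^2/r$.
\end{itemize}
The \emph{sign adversary} plays each $u_j$ once, with an independent uniform
sign. It forces expected regret at least $\Gamma_k$. On every path $H_T=k$ and
$\Delta_T\le k-\Gamma_k$.

The \emph{walk adversary} has an integer parameter $a\ge1$. For
$j=1,\dots,k$ in turn, it plays $\pm u_j$ with independent uniform signs until
these signs sum to $\pm a$. It stops after $\bar n=\lfloor n\rfloor$ rounds if
it has not finished. Without this truncation, the lengths of the walks are
independent, with mean $a^2$ and variance $\frac23a^2(a^2-1)\le a^4$. If
$\Sigma$ denotes their sum, then
\begin{equation}\label{eq:walk}
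 \val\ge a\,\Gamma_k\Pr(\Sigma\le\bar n).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a)]
Playing zero has regret at most $N$. Every admissible path has $\Delta_T\le n$,
so Theorem~\ref{thm:main}(a) with $\varepsilon=1$ completes the upper bound.
For the lower bound we treat $1$, $\min\{N,E_p(n,d)\}$ and $W_p(n,d)$
separately. The sign adversary with $k=1$ has zero slack and gives $\val\ge1$.
We may therefore ignore any term smaller than one.

\emph{The term $E_p$.} Use the sign adversary with
$k=\lfloor\min\{N,E_p(n,d)\}\rfloor\ge1$. For $p\ge2$, the bound
$k\le pn/\log(e+pn)$ gives $k\log k\le pn$, so the adversary is admissible. The
bound $k\le e^p$ gives $\Gamma_k\ge k/e$. For $p<2$, admissibility follows from
$k^2\le rn$, and $\Gamma_k\ge k/2$.

\emph{The term $W_p$.} We may assume $n\ge1$. Let $k=\min\{\bar n,d\}$ if
$p\ge2$, and $k=\min\{\bar n,\lfloor\Lambda\rfloor\}$ if $p<2$. In both cases
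$\Gamma_k\sqrt{\bar n/k}=\Theta(W_p(n,d))$. If $\bar n<2k$, the sign adversary
suffices. Otherwise take $a=\lfloor\sqrt{\bar n/(2k)}\rfloor$ in
\eqref{eq:walk}. Markov's inequality gives $\Pr(\Sigma\le\bar n)\ge1/2$, and so
$\val\ge\frac16\Gamma_k\sqrt{\bar n/k}$.
\end{proof}

\subsection{The exact constants}

\citet{pinelis} shows that $c_p$ is optimal in a martingale inequality whose
first increment has coefficient one. We need the version in which all
increments have the same coefficient. It follows from a standard
Bellman-function argument of the kind used by \citet{pisier}.

\begin{lemma}[A nearly extremal martingale]\label{lem:martingale}
Let $p>2$ and $0<c<c_p$. There is a finitely valued real martingale
$0=Z_0,Z_1,\dots,Z_k$ whose differences $\xi_j$ satisfy
$\E|Z_k|^r>c\sum_j\E|\xi_j|^r$.
\end{lemma}

\begin{proof}
Let $G(y)$ be the supremum of $\E|y+Z_k|^r-c\sum_j\E|\xi_j|^r$ over all finitely
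valued martingales of finite length that start at zero. Then $G(y)\ge|y|^r$,
and scaling gives $G(y)=|y|^rG(1)$ for $y\ne0$. Concatenating martingales gives
\[
 G(y)\ge\E\bigl[G(y+\xi)-c|\xi|^r\bigr]
\]
for every finitely valued $\xi$ of mean zero.

Suppose the lemma fails, so that $G(0)=0$. Taking $y=0$ and a uniform sign
$\xi$ gives $1\le G(1)\le c$. Thus $G=G(1)|\cdot|^r$ is finite. Since
$\E|y+\xi|^r\ge|y|^r$ and $G(1)\ge1$, we obtain
\[
 \E|y+\xi|^r-|y|^r\le c\,\E|\xi|^r .
\]
Let $\xi=1$ with probability $\gamma/(1+\gamma)$, and $\xi=-\gamma$ otherwise.
Multiply by $(1+\gamma)/\gamma$ and let $\gamma\downarrow0$. This gives
$rD_\varphi(y+1,y)\le c$ for every $y$. Maximising over $y\in[-1,0]$ gives
$c_p\le c$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(b)]
Theorem~\ref{thm:main}(b) gives both upper bounds. Fix $0<\gamma<1/4$.

\emph{The case $n/d\to\infty$.} Take $k=d$ and
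$a=\lfloor\sqrt{(1-\gamma)\bar n/d}\rfloor$ in \eqref{eq:walk}. Chebyshev's
inequality gives
\[
 \Pr(\Sigma>\bar n)\le\frac{da^4}{(\gamma\bar n)^2}\le\frac1{\gamma^2d}\to0 .
\]
Hence $\val\ge(1-o(1))\sqrt{1-\gamma}\,d^{1/2-1/p}\sqrt n$. Now let
$\gamma\downarrow0$.

\emph{The case $n/d\to0$.} Fix $0<c<c_p$. Scale the martingale of
Lemma~\ref{lem:martingale} so that $|\xi_j|^r\le\gamma$ always, and put
$v=\sum_j\E|\xi_j|^r>0$. Take $q=\lfloor(1-2\gamma)\bar n/v\rfloor$ independent
copies $Z^{(1)},\dots,Z^{(q)}$. Eventually $q\le d$.

Let $e_i$ be the standard basis vectors. List the vectors $\xi_j^{(i)}e_i$ in
order of the level $j$, and within each level in order of $i$. By independence
of the copies, this list is a martingale difference sequence. Cut it into
consecutive blocks. A block ends as soon as its sum of $|\xi_j^{(i)}|^r$
exceeds $1-\gamma$, or when the current level is exhausted. For $t\le\bar n$,
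let $g_t$ be the sum of block $t$, or zero if there is no such block.

The vectors in one block use distinct coordinates, so
$h(g_t)^r\le(1-\gamma)+\gamma=1$. The blocks end at bounded stopping times, so
the $g_t$ are martingale differences by optional stopping.

The number of blocks is at most $k+(1-\gamma)^{-1}\sum_{i,j}|\xi_j^{(i)}|^r$.
Here $k$ is fixed, and by the law of large numbers the double sum divided by
$\bar n$ tends to $1-2\gamma$ in probability. So all blocks are played, with
probability tending to one. On that event $h(Y_T)^r=\sum_i|Z_k^{(i)}|^r$. By the
law of large numbers again, this exceeds $cvq$ with probability tending to one.
Therefore
\[
 \val\ge(1-o(1))\bigl(c(1-2\gamma)n\bigr)^{1/r}.
\]
Let $\gamma\downarrow0$ and $c\uparrow c_p$.
\end{proof}

\subsection{Consequences for the coefficient}

\begin{proof}[Proof of Corollary~\ref{cor}]
Write $\Delta=\Delta_T$, and evaluate $W_p$ and $E_p$ at $(\Delta,d)$. Since
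$u\le eu^{1/r}$ for $0\le u\le e^p$,
\begin{equation}\label{eq:EW}
 \min\{d,e^p,\Delta\}\le eW_p,\qquad\text{and hence}\qquad
 E_p\le e\max\Bigl\{1,\frac p{\log(e+p\Delta)}\Bigr\}W_p .
\end{equation}

\emph{Part (a).} We always have $E_p\le d$. For $\Delta\le1$, monotonicity gives
$E_p\le p/\log p$. For $\Delta\ge1$, \eqref{eq:EW} gives
$E_p\le e(p/\log p)W_p$. Theorem~\ref{thm:main}(a) with $\varepsilon=1$ now
gives the upper bound. For the lower bound, take $\bar\Delta=1$ and
$T=\bar H=d$ in Theorem~\ref{thm:minimax}(a). An oblivious adversary then forces
expected regret $\Omega(\min\{d,p/\log p\})$ on paths with $1+W_p\le2$.

\emph{Part (b).} Let $p\ge3$ and $\lambda=2+2p/\log(p/2)$.
Lemma~\ref{lem:compare} gives $S_T\le\Delta+2\Reg_T^{\FTL}$. Using that lemma
again with Proposition~\ref{prop:ftl}(b),
\[
 \Reg_T\le\bigl(\lambda+16\sqrt{1+2\lambda}\bigr)(1+\Delta).
\]
If $\Delta\le\min\{d,e^{\sqrt p}\}$, then $\Delta\le e^{1/\sqrt p}W_p$. The
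coefficient in this range is therefore at most
\[
 e^{1/\sqrt p}\bigl(\lambda+16\sqrt{1+2\lambda}\bigr)
 =\bigl[2+O(1/\log p)\bigr]\frac p{\log p}.
\]
If $\Delta>d$, the first bound in \eqref{eq:EW} gives $E_p\le eW_p$. If
$\Delta>e^{\sqrt p}$, the second gives $E_p\le e\sqrt p\,W_p$. In these two
ranges, Theorem~\ref{thm:main}(a) gives a coefficient $O(\sqrt p)$.
\end{proof}

\end{document}
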